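# Speed Gaps and the Sensing-Error Margin of Area-Optimal Multi-Agent Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the area-optimal law of Mammadov and Ranasinghe, $N$ faster pursuers chase one evader in the plane. Each heads for the centroid of its part of the boundary of the evader's safe-reachable set, and stands still if it has no such part. We ask how much relative position error this law tolerates, in the worst case over initial states, errors and evader motions. Let the evader have unit speed, and let the pursuer speeds $V_1\le\dots\le V_N$ lie in a fixed compact interval above $1$. When each pursuer has its own estimate of the state, we prove that the tolerable error is
$$\Big(1+\sum_{i<N}(V_{i+1}-V_i)^{-1/2}\Big)^{-2}$$
up to factors depending only on that interval. It is therefore positive exactly when all speeds differ, and its largest possible order is $N^{-3}$. When the team shares one estimate, it is positive exactly when each speed $V$ occurs fewer than $V$ times, and it is always $O(N^{-2})$. A smoothed area law tolerates errors of order $1/\log N$ for all speeds in the interval.

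## Introduction

Area-based pursuit lets a team divide its work without negotiating. Every pursuer computes the region that the evader can reach first and attends to its own portion of the boundary. Mammadov and Ranasinghe (2025) carried this out for faster pursuers with different speeds. The region is then an intersection of Apollonius discs, and steepest descent of its area sends each pursuer toward an arc centroid.

This division of work requires the pursuers to know which portion is whose. Where two Apollonius circles run close together, a small error changes the answer. Two pursuers may each leave an arc to the other, or several may pass it around while the evader runs away. Circles belonging to different speeds can never coincide, which suggests that heterogeneity protects the team. We measure that protection.

> **Main contribution.** For pursuers with private estimates, speeds in a fixed range, and the rule that inactive pursuers stand still, we determine the worst-case error margin of the centroid law up to constant factors. The formula holds for every team size and depends only on the gaps between consecutive speeds.

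The margin can be small for ordinary teams. Ten pursuers with $2.0,2.1,\dots,2.9$ times the evader's speed, suitably placed, all stand still forever if each overestimates its own range by $0.6\%$. The team simulated in the source paper has speeds $6,6,12,10,9$ against an evader of speed $4$. Its margin is zero, even with a shared estimate.

The main tool is a bound on the portion of the boundary whose ownership is in doubt, with a constant independent of $N$. A formation of nearly coincident pairs of arcs shows that the resulting margin has the right order.

## Related Work

Three lines of research are relevant: i) area-based pursuit, ii) control with imprecise measurements, and iii) the geometry of nearly tangent circles.

Minimizing the evader's Voronoi cell gives capture guarantees in bounded convex domains (Huang et al. 2011; Zhou et al. 2016; Pierson, Wang, and Schwager 2017). The closest work on sensing error is by Shah and Schwager (2019a,b). They redesign the area policy around an uncertain evader position and prove that the area does not increase between measurement updates. They demonstrate capture experimentally when the noise decreases with distance. Mammadov and Ranasinghe (2025), whose law and gradient formula we use, assume exact information and list uncertainty as future work. To our knowledge, the dependence of the error margin on the pursuers' speeds has not been studied.

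Rote (2003) considers one tracker with bounded absolute error. Klein and Suri (2013) consider error proportional to distance, which is the model we adopt. Ledyaev and Sontag (1999) show that stabilization robust to small measurement errors is tied to the existence of a smooth Lyapunov function. Their work suggests looking for failures where two discs coincide, since the area is not smooth there. Uncertain ownership of cells also arises in coverage control (Papatheodorou et al. 2016).

The square-root bound on the overlap of two thin annuli is standard in work on circular maximal functions (Wolff 1997). Our Lemma 3 is a bound of this kind for one circle against all smaller circles at once, restricted to the boundary of their common intersection. We also use the standard log-sum-exp smoothing of a minimum (see Nesterov 2005). The proofs below are self-contained.

## Problem Formulation

There are $N\ge2$ pursuers at $\mathbf p_i\in\mathbb R^2$ and an evader at $\mathbf e$. The evader's maximum speed is $1$. We fix $1<V_-<V_+$ and assume
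$$V_-\le V_1\le\dots\le V_N\le V_+ .$$
**All constants $c,C>0$, including those implied by $O(\cdot)$ and $\asymp$, depend only on $V_-$ and $V_+$.**

We place the origin at the evader and write $\mathbf z_i=\mathbf p_i-\mathbf e$, $d_i=\|\mathbf z_i\|$ and $d=\min_i d_i$. The dynamics are
$$\dot{\mathbf z}_i=V_i\mathbf u_i-\mathbf v,\qquad \|\mathbf u_i\|\le 1,\quad\|\mathbf v\|\le1, \tag{1}$$
and capture means $d=0$. The Apollonius disc $\mathcal B_i=\{\mathbf q:V_i\|\mathbf q\|\le\|\mathbf q-\mathbf z_i\|\}$ has center and radius
$$\mathbf c_i=-\frac{\mathbf z_i}{V_i^2-1},\qquad r_i=\frac{V_id_i}{V_i^2-1}. \tag{2}$$
Since $r_i/\|\mathbf c_i-\mathbf z_i\|=1/V_i$, we have
$$\angle(\mathbf q-\mathbf z_i,\,-\mathbf z_i)\le\arcsin(1/V_i)\qquad\text{for all }\mathbf q\in\mathcal B_i. \tag{3}$$

The safe-reachable set is $\mathcal S=\bigcap_i\mathcal B_i$, and $A$ is its area. Pursuer $i$ is *active* if $\partial\mathcal B_i\cap\mathcal S$ has length $L_i>0$. This set may consist of several arcs, and $\mathbf C_i$ denotes the centroid of all of it. The *centroid law* is
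$$\mathbf U_i(\mathbf z)=\frac{\mathbf C_i-\mathbf z_i}{\|\mathbf C_i-\mathbf z_i\|}\ \text{ if $i$ is active},\qquad \mathbf U_i(\mathbf z)=\mathbf 0\ \text{ otherwise}.$$
The second case is the convention of the source paper. We examine alternatives after the main results.

For $0\le\beta<1$, a *$\beta$-estimate* of $\mathbf z$ is a state $\hat{\mathbf z}$ such that
$$\|\hat{\mathbf z}_j-\mathbf z_j\|\le\beta d_j\qquad\text{for every }j.$$
Speeds are known exactly. Hats mark quantities computed from an estimate.

A *play* is an absolutely continuous solution of (1) with $d>0$ in which, at almost every time, $\mathbf u_i=\mathbf U_i(\hat{\mathbf z}^{(i)})$ for some $\beta$-estimates $\hat{\mathbf z}^{(i)}$. With *private* estimates these may differ between pursuers. With a *shared* estimate they are all equal. Sampled implementations are included, because an exact measurement remains a $\beta$-estimate for a time $\beta d/(2V_++2)$.

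An *escape* is a play that lasts forever. The *margins* $\beta_{\rm pr}$ and $\beta_{\rm sh}$ are the infima of the $\beta$ for which an escape exists from some initial state, with private and shared estimates respectively. A margin is $1$ if there is no such $\beta$. Clearly $\beta_{\rm pr}\le\beta_{\rm sh}$. We say that capture occurs within time $T$ if no play lasts longer than $T$.

## Area Descent with Inexact Gradients

Polar coordinates about the evader allow all the circles to be compared on one domain. Let $\boldsymbol\omega(\theta)=(\cos\theta,\sin\theta)$, and let $\phi_i$ be the bearing of $\mathbf z_i$. The ray in direction $\theta$ leaves $\mathcal B_i$ at distance
$$\rho_i(\theta)=d_i\,e^{h(V_i,\theta-\phi_i)},\qquad h(V,\psi)=-\log\Big(\cos\psi+\sqrt{V^2-\sin^2\psi}\Big). \tag{4}$$
Put $f_i=\log\rho_i$, $f=\min_i f_i$ and $\rho=e^f$, so that $A=\frac12\int\rho^2\,d\theta$. Define
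$$\Theta_i=\{\theta:f_i(\theta)=f(\theta)\},\qquad \mathbf g_i=\nabla_{\mathbf z_i}\tfrac12\rho_i^2,\qquad \mathbf F_i=\int_{\Theta_i}\mathbf g_i\,d\theta .$$
We measure the difference between two pursuers by
$$\sigma_{ij}=|V_i-V_j|+\frac{\|\mathbf z_i-\mathbf z_j\|}{\max(d_i,d_j)}.$$

**Lemma 1 (Polar Estimates).**

1. *$\rho_i\asymp d_i$. Hence $\rho\asymp d$ and $A\asymp d^2$.*
2. *The function $h$ is even in $\psi$. On $[0,\pi]$ it increases with $\psi$, and $-C\psi\le\partial_V\partial_\psi h\le0$.*
3. *The vector $\mathbf g_i$ is a positive multiple of $\mathbf z_i-\rho_i\boldsymbol\omega$, with $\|\mathbf g_i\|\le C\rho_i$ and $\mathbf g_i\cdot\mathbf z_i=\rho_i^2$. For active $i$, $\mathbf F_i=\frac{L_i}{V_id_i}(\mathbf z_i-\mathbf C_i)$.*
4. *For a $\beta$-estimate with $\beta\le\frac12$, we have $|\hat f_i-f_i|\le C_0\beta$ and $\|\hat{\mathbf g}_i-\mathbf g_i\|\le C\beta d_i$. Also $\|\mathbf g_i-\mathbf g_j\|\le C\sigma_{ij}\max(d_i,d_j)$.*

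The proof is in the Technical Appendix. Part 3 recovers the centroid form of the gradient. It gives $\mathbf F_i\cdot\mathbf U_i=-\|\mathbf F_i\|$ for every $i$.

Distinct circles meet in at most two points. If we keep one pursuer for each distinct disc, their sets $\Theta_i$ therefore partition the directions up to a finite set. Summing over these pursuers gives $\sum\mathbf F_i\cdot\mathbf z_i=2A$. Active pursuers have $d_i\le Cd$, so over the same pursuers
$$\sum\|\mathbf F_i\|\ge cd. \tag{5}$$

**Lemma 2 (Inexact Descent).** *Let $\Phi\asymp d^2$ be a locally Lipschitz function of the state.*

1. *If $\dot\Phi\le-\kappa d$ almost everywhere along a play, with $\kappa>0$, then the play lasts at most $Cd(0)/\kappa$.*
2. *If $\dot\Phi=\sum_i\mathbf X_i\cdot\dot{\mathbf z}_i$, and the vectors $\hat{\mathbf X}_i$ satisfy $\hat{\mathbf X}_i\cdot\mathbf u_i=-\|\hat{\mathbf X}_i\|$, then*
$$\dot\Phi\le-(V_--1)\sum_i\|\mathbf X_i\|+2V_+\sum_i\|\hat{\mathbf X}_i-\mathbf X_i\|.$$

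*Proof.* In part 1, $\sqrt\Phi$ decreases at rate at least $c\kappa$. For part 2, substitute (1) and use the inequalities $\mathbf X_i\cdot\mathbf u_i\le-\|\mathbf X_i\|+2\|\hat{\mathbf X}_i-\mathbf X_i\|$ and $-\mathbf X_i\cdot\mathbf v\le\|\mathbf X_i\|$. ∎

An error changes the integrand of $\mathbf F_i$ only slightly. The difficulty is to control the change in the domain $\Theta_i$.

## Analytical Margin Derivation

### Contested Boundary of the Safe-Reachable Set

For $\tau>0$, call $i$ a *$\tau$-claimant* of the direction $\theta$ if $f_i(\theta)\le f(\theta)+\tau$. Let $n_\tau(\theta)$ be the number of such claimants. By Lemma 1, for any $\beta$-estimate with $0<\beta\le\frac12$,
$$\text{every minimizer $i$ of }\hat f_i(\theta)\text{ is a }2C_0\beta\text{-claimant of }\theta. \tag{6}$$

**Lemma 3 (Contested Directions).** *For $\tau,\delta>0$, let $E_j(\tau,\delta)$ be the set of directions that have as $\tau$-claimants both $j$ and some $i$ with $r_i\le r_j$ and $\sigma_{ij}\ge\delta$. Then*
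$$|E_j(\tau,\delta)|\le C\sqrt{\tau/\delta}.$$

The proof is in the Technical Appendix. The rival $i$ may vary with the direction, yet the bound does not grow with the number of rivals. The reason is that a smaller disc excludes at least half of the circle $\partial\mathcal B_j$. A contested direction therefore lies next to a long interval that $j$ does not claim, and there can be only a few such intervals.

### Private Estimates

Define
$$\Sigma=1+\sum_{i=1}^{N-1}(V_{i+1}-V_i)^{-1/2},$$
with $\Sigma^{-2}=0$ if two speeds are equal.

**Theorem 4 (Margin with Private Estimates).** *For every $N\ge2$ and all speeds in $[V_-,V_+]$, the centroid law satisfies*
$$c\,\Sigma^{-2}\le\beta_{\rm pr}\le C\,\Sigma^{-2}.$$
*More precisely:*

1. ***Capture.*** *If $0<\beta\le c\Sigma^{-2}$, capture occurs within time $Cd(0)$.*
2. ***Deadlock.*** *Let $C\Sigma^{-2}<\beta<1$. Suppose each pursuer overestimates its own range by the factor $1+\beta$ and knows everything else exactly. Then there is a nonempty open set of states in which no pursuer moves.*

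*The largest margin attainable by $N$ speeds in $[V_-,V_+]$ is of order $N^{-3}$. Speeds spaced evenly across the interval attain this order.*

*Proof.* We treat the two bounds in turn.

**Capture.** Here the speeds are distinct. By (2), $V_i=r_i/\|\mathbf c_i\|$, so the discs are distinct too. The minimum defining $f$ is then attained by a single index in all but finitely many directions. Dominated convergence gives $\dot A=\sum_i\mathbf F_i\cdot\dot{\mathbf z}_i$ wherever the play is differentiable.

Let $\tau=2C_0\beta$ and $\delta_j=\min_{i\ne j}|V_i-V_j|$. In a direction $\theta$, set aside one claimant of smallest radius. Every other claimant $j$ has $\theta\in E_j(\tau,\delta_j)$. Each $\delta_j$ is one of the gaps adjacent to $V_j$, so Lemma 3 gives
$$\int(n_\tau-1)\,d\theta\le C\sqrt\tau\sum_j\delta_j^{-1/2}\le C\Sigma\sqrt\beta. \tag{7}$$

Compute $\hat\Theta_i$, $\hat{\mathbf g}_i$ and $\hat{\mathbf F}_i$ from pursuer $i$'s own estimate. By (6), $i$ is a claimant throughout $\Theta_i\cup\hat\Theta_i$. Also by (6), a direction whose only claimant is $i$ belongs to both sets. On their symmetric difference, then, $i$ is one of at least two claimants. Hence
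$$\sum_i|\Theta_i\triangle\hat\Theta_i|\le\int_{\{n_\tau\ge2\}}n_\tau\,d\theta\le2\int(n_\tau-1)\,d\theta .$$
Claimants have $d_i\le Cd$. Lemma 1 and (7) now give
$$\sum_i\|\hat{\mathbf F}_i-\mathbf F_i\|\le\sum_i\int_{\Theta_i}\|\hat{\mathbf g}_i-\mathbf g_i\|\,d\theta+\sum_i\int_{\Theta_i\triangle\hat\Theta_i}\|\hat{\mathbf g}_i\|\,d\theta\le Cd\,\Sigma\sqrt\beta .$$
If $\Sigma\sqrt\beta$ is below a small enough constant, (5) and Lemma 2 yield $\dot A\le-cd$ and the time bound.

**Deadlock.** Suppose first that the speeds are distinct. Consider the two pairings $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. In one of them, the speed gaps $\Delta_l$ within the pairs satisfy
$$\Sigma':=\sum_l\Delta_l^{-1/2}\ge\tfrac12(\Sigma-1)\ge c\Sigma.$$
Tile the circle of directions by sectors of half-width $\psi_l=\pi\Delta_l^{-1/2}/\Sigma'$, one for each pair. If two speeds are equal, use that pair alone and give it half-width $\pi$.

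Place both members of pair $l$ on the bisector of its sector, at ranges $d_i=e^{-h(V_i,\psi_l)}$. With $\psi$ measured from the bisector,
$$f_i=h(V_i,\psi)-h(V_i,\psi_l).$$
Thus $f_i\le0$ in the sector and $f_i\ge0$ outside it. For partners $i,j$, Lemma 1 shows that throughout their sector
$$|f_i-f_j|\le C\Delta_l\int_0^{\psi_l}\psi\,d\psi\le C\Delta_l\psi_l^2\le\eta,\qquad \eta:=C\Sigma^{-2}. \tag{8}$$
Place the unpaired pursuers far enough away that their $f_i$ are positive everywhere.

Every pursuer $i$ now satisfies $\min_{j\ne i}f_j\le f_i+\eta$ in every direction. In its own sector this follows from (8). In any other sector, a member $j$ of that sector's pair has $f_j\le0\le f_i$.

Overestimating its own range raises $f_i$ by $\log(1+\beta)\ge\beta/2$. If $\beta>2\eta$, every pursuer finds its circle strictly outside the safe-reachable set and stays still. The strict inequalities persist at nearby states. A stationary evader is never captured.

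**Best speeds.** By convexity,
$$\Sigma-1\ge(N-1)^{3/2}(V_+-V_-)^{-1/2},$$
with equality for evenly spaced speeds. ∎

For the ten pursuers in the Introduction, $\Delta_l=0.1$ and $\psi_l=\pi/5$. Formula (13) in the Appendix gives $|\partial_V\partial_\psi h|\le0.287\sin\psi$ for $V\ge2$ and $0\le\psi\le\pi/5$. The difference in (8) is thus at most $0.0287(1-\cos\frac\pi5)<0.0055<\log1.006$, as claimed.

### A Shared Estimate

With a shared estimate, some pursuer is always active. The remaining danger is that pursuers take turns. Pursuer $j$ only keeps pace with the evader if it moves for a fraction $1/V_j$ of the time. A group with $\sum_j1/V_j\ge1$ can therefore have a member moving at every instant without gaining ground.

Let $m_k=\lceil V_k\rceil-1$ and $\mu=\min_kV_k/m_k\in(1,2]$. For each index $k>m_k$, define a *relay* and its speed spread by
$$Q_k=\{k-m_k,\dots,k\},\qquad D_k=V_k-V_{k-m_k}.$$
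Every relay satisfies $\sum_{j\in Q_k}1/V_j\ge\lceil V_k\rceil/V_k\ge1$. Summing over all relays, set
$$\Lambda=1+\sum_kD_k^{-1/2},\qquad H=1+\sum_kD_k^{-1}.$$
Both are infinite if some $D_k=0$. There are at least $N-V_+$ relays, so $N\le C\Lambda$.

The next lemma shows that nearly all claimants belong to a group too small to form a relay. Its proof is in the Technical Appendix.

**Lemma 5 (Groups of Claimants).** *Suppose $\Lambda<\infty$ and $0<\varepsilon\le\mu-1$. For every $\tau>0$ one can choose nonempty sets $K_\tau(\theta)$ of $\tau$-claimants with the following properties.*

1. *Some $i_0\in K_\tau(\theta)$ has $\sigma_{i_0j}\le\varepsilon$ for all $j\in K_\tau(\theta)$.*
2. *All $j\in K_\tau(\theta)$ have the same value $m_j=m$, and $|K_\tau(\theta)|\le m$.*
3. *$\int(n_\tau-|K_\tau|)\,d\theta\le C\Lambda\sqrt{\tau/\varepsilon}$.*

We also need a measure of progress that averages over pursuers taking turns. For $s\ge\max(1,\log N)$, define
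$$R=\Big(\sum_i\rho_i^{-s}\Big)^{-1/s},\qquad A_s=\frac12\int R^2\,d\theta,\qquad w_i=\Big(\frac R{\rho_i}\Big)^s,\qquad\mathbf G_i=\Big(\frac R{\rho_i}\Big)^2\mathbf g_i .$$
Then $N^{-1/s}\rho\le R\le\rho$, so $A_s\asymp d^2$. Also $\sum_iw_i=1$ and $\|\mathbf G_i\|\le Cd$. Differentiation gives
$$\nabla_{\mathbf z_i}A_s=\int w_i\mathbf G_i\,d\theta. \tag{9}$$
In the next theorem $A_s$ serves only in the analysis. The pursuers still use the centroid law.

**Theorem 6 (Margin with a Shared Estimate).** *For every $N\ge2$ and all speeds in $[V_-,V_+]$,*
$$c(\mu-1)^5\Lambda^{-2}\le\beta_{\rm sh}\le C/H .$$
*In particular, $\beta_{\rm sh}>0$ if and only if each speed $V$ is held by fewer than $V$ pursuers. Moreover, $\beta_{\rm sh}\le CN^{-2}$.*

*Proof.*

**Capture.** Assume $\Lambda<\infty$. For a small constant $c_1$, set
$$\varepsilon=c_1(\mu-1),\qquad\tau=\varepsilon^3\Lambda^{-2},\qquad s=\varepsilon^{-4}\Lambda^2,\qquad\beta=\varepsilon^5\Lambda^{-2}.$$
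Since $N\le C\Lambda$, we have $s\ge\max(1,\log N)$ and $R=(1+O(\varepsilon))\rho$.

Let $J(\theta)$ be the set of all $\tau$-claimants, and call $\theta$ *good* if $J(\theta)=K_\tau(\theta)$. By Lemma 5, the other directions have measure $O(\varepsilon)$.

The total weight outside $J$ satisfies
$$\zeta(\theta):=\sum_{i\notin J}w_i\le\sum_{i\notin J}e^{-s(f_i-f)}\le\int_\tau^\infty se^{-sx}n_x(\theta)\,dx.$$
Lemma 5 gives $\int n_x\,d\theta\le2\pi V_++C\Lambda\sqrt{x/\varepsilon}\le C(1+\sqrt{sx})$. As $s\tau=1/\varepsilon$, it follows that
$$\int\zeta\,d\theta\le C\int_{1/\varepsilon}^\infty e^{-y}(1+\sqrt y)\,dy\le C\varepsilon. \tag{10}$$

Let $o=o(\theta)$ be the least index minimizing $\hat f_i(\theta)$. By (6), $o\in J$ when $c_1$ is small, and $w_o\ge e^{-2C_0\beta s}\max_iw_i$. In a good direction $|J|\le m_o$, so
$$w_o\ge1/m_o-C(\varepsilon+\zeta). \tag{11}$$
In a good direction, Lemmas 1 and 5 also show that $\mathbf G_i$ and $\hat{\mathbf g}_i$ both equal $\hat{\mathbf g}_o+O(\varepsilon d)$ for every $i\in J$. Therefore
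$$\sum_iw_i\mathbf G_i\cdot\dot{\mathbf z}_i=\sum_{i\in J}w_iV_i\,\hat{\mathbf g}_i\cdot\mathbf u_i-\hat{\mathbf g}_o\cdot\mathbf v+O\big((\varepsilon+\zeta)d\big).$$

If $m_o=1$, then $J=\{o\}$ and $w_o=1-\zeta$. If $m_o\ge2$, every $i\in J$ has $V_i>2$. By (3), both $-\hat{\mathbf g}_i$ and any nonzero $\mathbf u_i$ then lie within angle $\pi/6$ of $-\hat{\mathbf z}_i$. Hence $\hat{\mathbf g}_i\cdot\mathbf u_i\le0$, and we may drop the terms with $i\neq o$ and apply (11). In both cases,
$$\sum_iw_i\mathbf G_i\cdot\dot{\mathbf z}_i\le\hat{\mathbf g}_o\cdot\Big(\frac{V_o}{m_o}\mathbf u_o-\mathbf v\Big)+C(\varepsilon+\zeta)d. \tag{12}$$

In the remaining directions both sides of (12) are $O(d)$. Keep the least index for each distinct estimated disc. For these indices, $\{\theta:o(\theta)=i\}$ equals $\hat\Theta_i$ up to a finite set. Integrating (12), and using (9), (10) and (5) at the estimated state, we obtain
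$$\dot A_s\le\sum_{i\text{ kept}}\hat{\mathbf F}_i\cdot\Big(\frac{V_i}{m_i}\mathbf u_i-\mathbf v\Big)+C\varepsilon d\le-c(\mu-1)d+C\varepsilon d .$$
For small $c_1$, Lemma 2 gives capture within time $Cd(0)/(\mu-1)$.

**Escape.** If there is no relay, the upper bound is trivial. Otherwise, suppose first that all $D_k>0$. Relays whose indices are congruent modulo $\lceil V_+\rceil$ are disjoint. We can thus select disjoint relays with $H':=\sum D_k^{-1}\ge cH$. Divide $[0,\pi]$, in order of index, into intervals $I_k$ of length $\pi/(D_kH')$. If some $D_k=0$, select that relay alone and take $I_k=[0,\pi]$. Subdivide each $I_k$ into intervals of positive length, one per member of $Q_k$, again in order of index.

Place the selected pursuers on the ray of bearing $0$. Choose their ranges so that the functions $f_i$ of consecutive pursuers agree at the common endpoint of their subintervals. Call this the base state.

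By Lemma 1, $f_i-f_j$ is nondecreasing on $[0,\pi]$ for $i<j$. Hence each selected pursuer attains the minimum $f$ on its subinterval. For consecutive members of $Q_k$, the difference vanishes somewhere in $I_k$ and has slope at most $C$ times their speed gap. Adding these differences gives
$$f_i\le f+\eta\quad\text{on }I_k\text{ for all }i\in Q_k,\qquad\eta:=C/H .$$
Put the other pursuers on the same ray, far enough away that $f_j>f+\eta$ everywhere. Their positions will always be reported exactly.

Let $2\eta<\beta'<\beta<1$, and let $M$ be any set of selected pursuers that meets every selected relay. Report the members of $M$ at their base positions. Report the other selected pursuers at $1+\beta'$ times their base ranges. In this estimate the members of $M$ retain their subintervals. Every other pursuer is strictly beaten on each $I_k$ by a member of $M\cap Q_k$. Thus exactly the members of $M$ move. By symmetry they move along the ray toward the evader.

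Now take a short time period, viewed as a circle. Within each selected relay, give member $j$ a stretch occupying the fraction $1/V_j$ of the period, and lay these stretches end to end. They cover the period. Let $M(t)$ consist of the pursuers whose stretches contain $t$.

The evader runs straight away at unit speed. Each selected pursuer has mean speed $1$, so its range is periodic. For a short enough period, the ranges stay so close to their base values that the reports are $\beta$-estimates. The unselected pursuers fall further behind and remain inactive. This is an escape, so $\beta_{\rm sh}\le2\eta$.

**Consequences.** Some $D_k$ vanishes exactly when a speed $V$ occurs at least $\lceil V\rceil$ times. Finally, each gap between consecutive speeds belongs to at most $V_+$ relays, so $\sum_kD_k\le C$. The Cauchy–Schwarz inequality gives $H\ge cN^2$. ∎

### Modified Control Laws

The escapes above use the rule that inactive pursuers stand still. The capture half of Theorem 4 does not, since Lemma 2 permits any $\mathbf u_i$ when $\hat{\mathbf F}_i=\mathbf 0$. For identical pursuers we can say exactly how much a different rule helps.

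**Proposition 7 (Best Rule for Inactive Pursuers).** *Let $N\ge2$ pursuers of common speed $V$ use private estimates and follow the centroid law when active. The largest margin over all rules for inactive pursuers is*
$$\max\{0,\ 1-2/V^2\}.$$
*It is attained when inactive pursuers head for the estimated evader position.*

*Proof.* Under the stated rule, (3) shows that every heading is within $\arcsin(1/V)+\arcsin\beta$ of the true line of sight. Hence
$$\dot d_i\le1-V\cos\big(\arcsin(1/V)+\arcsin\beta\big).$$
The right side is negative when $\beta<\cos(2\arcsin(1/V))=1-2/V^2$.

Conversely, let $\max\{0,1-2/V^2\}<\beta<1$. Choose $\beta'\in(0,\beta)$ so that
$$\chi=\arcsin\beta'+\arcsin(1/V)\in\big(\arccos(1/V),\,\pi/2\big).$$
Start all pursuers at one relative position $\mathbf x$. Choose $\mathbf y$ with $\|\mathbf y-\mathbf x\|=\beta'\|\mathbf x\|$ and $\angle(\mathbf y,\mathbf x)=\arcsin\beta'$. One tangent from $\mathbf y$ to its Apollonius disc makes the angle $\chi$ with $-\mathbf x$. Let $\mathbf n$ be the outward unit normal at the point of tangency.

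Each pursuer estimates itself at $\mathbf y$ and all its teammates at $\mathbf y-\kappa\mathbf n$, with $\kappa>0$ small. Since the speeds are equal, it owns the points $\mathbf q$ of its circle with $\|\mathbf q-\mathbf y\|\le\|\mathbf q-\mathbf y+\kappa\mathbf n\|$. This condition reads $(\mathbf q-\mathbf y)\cdot\mathbf n\ge-\kappa/2$. It describes an arc of positive length that shrinks to the point of tangency as $\kappa\to0$.

For small $\kappa$, every pursuer is therefore active and heads at an angle $\chi'$ to $-\mathbf x$ with $0<V\cos\chi'<1$. Alternate rapidly, for equal times, between these estimates and their mirror images in the line through the origin and $\mathbf x$. Let the evader move along $-\mathbf x$ at speed $V\cos\chi'$. The relative positions are periodic and stay close enough to $\mathbf x$ for the estimates to remain valid. In this escape no pursuer is ever inactive. ∎

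The first half of the proof applies to each pursuer separately. If inactive pursuers chase, then one pursuer faster than $\sqrt2$ gives any team a margin independent of $N$. For identical pursuers with $V\le\sqrt2$, the law for active pursuers must change as well. Smoothing the area is enough.

**Proposition 8 (Smoothed Area Law).** *Let $s\ge\max(1,\log N)$, so that $N^{-2/s}A\le A_s\le A$. Suppose each pursuer moves at full speed along $-\nabla_{\mathbf z_i}A_s$, evaluated at its private estimate. For all speeds in $[V_-,V_+]$ and all $\beta\le c/s$, capture occurs within time $Cd(0)$.*

*Proof.* Write $\mathbf X_i=\nabla_{\mathbf z_i}A_s$. By (9) and Lemma 1, $\mathbf X_i\cdot\mathbf z_i=\int w_iR^2\,d\theta>0$, so the law is well defined. Dividing by $d_i\asymp\rho_i$ and using convexity gives
$$\sum_i\|\mathbf X_i\|\ge c\int R\sum_iw_i^{1+1/s}\,d\theta\ge cN^{-1/s}\int R\,d\theta\ge cd.$$
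For $\beta\le c/s$, Lemma 1 gives $\hat w_i=(1+O(s\beta))w_i$ and $\hat{\mathbf G}_i=\mathbf G_i+O(\beta d)$. Thus $\|\hat{\mathbf X}_i-\mathbf X_i\|\le Cs\beta d\int w_i\,d\theta$. These errors sum to at most $Cs\beta d$, and Lemma 2 applies. ∎

## Conclusion

For the centroid law with stationary inactive pursuers and speeds in a fixed range, worst-case tolerance of sensing error is governed by differences in speed. With private estimates the margin has order $\Sigma^{-2}$, which is $N^{-3}$ at best. Sharing an estimate permits repeated speeds, provided each speed $V$ occurs fewer than $V$ times. Smoothing removes the dependence on speed gaps and gives a margin of at least $c/\log N$.

We have not determined the order of the shared margin for large teams. For fixed $\mu$, the bounds in Theorem 6 differ by a factor $O(N)$, and the best shared margin lies between $cN^{-3}$ and $CN^{-2}$. Our escapes also start from chosen formations and use chosen errors. Typical initial states and random noise remain to be studied.

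## Technical Appendix

### Proof of Lemma 1

Write $V=V_i$, $\psi=\theta-\phi_i$ and $W=\sqrt{V^2-\sin^2\psi}$, and note that $W\asymp1$. Solving $V^2\rho_i^2=\|\rho_i\boldsymbol\omega-\mathbf z_i\|^2$ gives (4). Differentiation gives
$$\partial_\psi h=\frac{\sin\psi}W,\qquad\partial_V\partial_\psi h=-\frac{V\sin\psi}{W^3}. \tag{13}$$
This proves part 2. It also shows that $\rho_i$ ranges from $d_i/(V+1)$ to $d_i/(V-1)$, which proves part 1.

Differentiate the boundary equation in $\mathbf z_i$ and use the identity $(V^2-1)\rho_i+d_i\cos\psi=d_iW$. This gives
$$\mathbf g_i=\frac{\rho_i}{d_iW}(\mathbf z_i-\rho_i\boldsymbol\omega).$$
The bound on $\|\mathbf g_i\|$ follows. The identity $\mathbf g_i\cdot\mathbf z_i=\rho_i^2$ is Euler's identity for a homogeneous function.

By (13), the element of arc length on $\partial\mathcal B_i$ is
$$d\ell=\frac{V\rho_i}{W}\,d\theta. \tag{14}$$
Thus $\mathbf g_i\,d\theta=(\mathbf z_i-\mathbf q)\,d\ell/(Vd_i)$ at the boundary point $\mathbf q$. Integrating over $\Theta_i$ completes part 3.

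For part 4, the gradient of $f_i$ in $\mathbf z_i$ is $O(1/d_i)$, and the segment from $\mathbf z_i$ to $\hat{\mathbf z}_i$ stays at least $d_i/2$ from the origin. This bounds $|\hat f_i-f_i|$. The vector $\mathbf g_i$ is smooth for $\mathbf z_i\ne\mathbf 0$ and positively homogeneous of degree one in $\mathbf z_i$. It is therefore $C$-Lipschitz in $\mathbf z_i$ and $Cd_i$-Lipschitz in $V$, which gives the other two bounds. ∎

### Proof of Lemma 3

Since $\sigma_{ij}\le V_++2$, we may assume $\delta\le V_++2$. We may also assume that $\tau/\delta$ is below a small constant, as the bound is otherwise trivial. Scale so that $r_j=1$. Any two claimants of a common direction have comparable ranges, so the ranges and radii considered below are all $\asymp1$.

Parametrize $\partial\mathcal B_j$ by $\mathbf q(t)=\mathbf c_j+\boldsymbol\omega(t)$. By (14), $dt/d\theta\asymp1$, so we may measure sets in the variable $t$. Let $Z$ be the closed set of parameters at which $j$ is a claimant, and let $E\subset Z$ correspond to $E_j(\tau,\delta)$.

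Fix $t_1\in E$ and a rival $i$ as in the definition of $E_j$. Put
$$P(t)=r_i^2-\|\mathbf q(t)-\mathbf c_i\|^2=-a+b\cos(t-t_0),$$
where $t_0$ is the bearing of $\mathbf c_i-\mathbf c_j$ and
$$a=1-r_i^2+\|\mathbf c_i-\mathbf c_j\|^2\ge0,\qquad b=2\|\mathbf c_i-\mathbf c_j\|.$$
The sign of $a$ is where we use $r_i\le r_j$.

By (2), a disc determines its pursuer through $V=r/\|\mathbf c\|$ and $\mathbf z=-(V^2-1)\mathbf c$. Both discs have $r\asymp\|\mathbf c\|\asymp1$, so
$$\delta\le\sigma_{ij}\le C\big(1-r_i+\|\mathbf c_i-\mathbf c_j\|\big)\le C(a+b). \tag{15}$$

Let $\theta$ be the direction of $\mathbf q(t)$ from the evader. Factoring the quadratic $r_i^2-\|x\boldsymbol\omega(\theta)-\mathbf c_i\|^2$ in $x$ gives
$$P(t)=\big(\rho_i(\theta)-\rho_j(\theta)\big)\big(\rho_j(\theta)+\rho_i(\theta+\pi)\big).$$
On $Z$ we have $f_i\ge f\ge f_j-\tau$. At $t_1$ we also have $f_i\le f_j+\tau$. Hence
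$$P\ge-C\tau\ \text{ on }Z,\qquad|P(t_1)|\le C\tau. \tag{16}$$

The second bound gives $a\le b+C\tau$. Together with (15) and the smallness of $\tau/\delta$, this gives $b\ge c\delta$. Since $a\ge0$, we also obtain
$$\cos(t_1-t_0)\ge-C\tau/\delta\ge-\tfrac12.$$
Reversing orientation if necessary, we may thus take $x=t_1-t_0\in[0,2\pi/3]$.

Suppose $0\le y\le\pi/3$ and $t_1+y\in Z$. Then $y/2\le x+y/2\le\pi-y/2$, and (16) gives
$$2\sin^2\frac y2\le2\sin\Big(x+\frac y2\Big)\sin\frac y2=\frac{P(t_1)-P(t_1+y)}b\le\frac{C\tau}\delta .$$
Therefore $y\le\lambda:=C\sqrt{\tau/\delta}$.

We have shown that every point of $E$ has a side on which $Z$ contains no point at a distance in $(\lambda,\pi/3]$. Cover the circle by six closed arcs of length $\pi/3$. Within each arc, every point of $E$ lies within $\lambda$ of the first or the last point of $Z$ in that arc. Hence $|E|\le12\lambda$. ∎

### Proof of Lemma 5

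For each $j$, let $2\delta_j$ be the minimum of $\varepsilon$ and the spreads $D_k$ of the relays containing $j$. Each relay has at most $\lceil V_+\rceil$ members, and $N\le C\Lambda$. Thus
$$\sum_j\delta_j^{-1/2}\le C\Big(N\varepsilon^{-1/2}+\sum_kD_k^{-1/2}\Big)\le C\Lambda\varepsilon^{-1/2}.$$

Given $\theta$, let $i_0$ be a $\tau$-claimant of smallest radius, with ties broken by index. Let $K_\tau(\theta)$ consist of the claimants $j$ with $\sigma_{i_0j}<\delta_j$. Property 1 holds by construction. Every other claimant $j$ has $\theta\in E_j(\tau,\delta_j)$, so Lemma 3 gives property 3.

It remains to prove property 2. If $m_i<m_j$, then $V_i\le m_j$ and $V_j\ge\mu m_j$, so $V_j-V_i\ge\mu-1$. Speeds in $K_\tau(\theta)$ differ by less than $\varepsilon\le\mu-1$. They therefore share one value $m$.

Suppose $|K_\tau(\theta)|>m$, and let $a$ and $b$ be its least and greatest indices. Then $b\ge a+m$, and every index between them has the same value $m$. The relays $Q_{a+m}\ni a$ and $Q_b\ni b$ both lie in $\{a,\dots,b\}$. Hence $2\delta_a$ and $2\delta_b$ are both at most $V_b-V_a$. This contradicts
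$$V_b-V_a\le\sigma_{i_0a}+\sigma_{i_0b}<\delta_a+\delta_b .$$
Therefore $|K_\tau(\theta)|\le m$. ∎
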